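# Error-Mitigated Optimization of Parameterized Quantum Circuits: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—A variational quantum eigensolver (VQE) is usually trained by stochastic gradient descent (SGD) on gradients measured from a noisy circuit. Gate noise biases these gradients, and quasi-probabilistic quantum error mitigation (QEM) removes the bias at a cost in variance. Jose and Simeone bounded this variance from both sides and deduced a convergence guarantee for SGD with QEM. This paper gives a shorter, self-contained proof of their result. The signed contribution of each sampled circuit, shot noise included, lies in a fixed cube, so shot noise and circuit-sampling noise never have to be separated. It follows that the second of the two terms in their variance bound suffices by itself. The first term, which can be exponential in the number of qubits, can be deleted. The same observation improves their error floor without QEM from linear to quadratic in the noise level. Single-qubit examples attain the improved variance and bias bounds.

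## I. Introduction

### A. Motivation

The *variational quantum eigensolver* minimizes the expectation of an observable $H$ over the outputs of a *parameterized quantum circuit* (PQC). Its gradients are estimated from finitely many measurements, which causes *shot noise*, on imperfect hardware, which causes *gate noise*. Quasi-probabilistic QEM [2] cancels gate noise on average by sampling modified circuits and weighting their outputs with signs.

Jose and Simeone [1] quantified the effect of this procedure on SGD. Their main result consists of a two-sided variance bound [1, Theorem 5.1] and the resulting convergence guarantee [1, Theorem 5.2]. Their proof splits the estimation error into a measurement part and a circuit-sampling part, proves that the parts are orthogonal, and bounds each by a different method. Is it necessary to tell the two sources of randomness apart?

### B. Main Contributions

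We show that it is not. Let $D$ be the number of parameters, $N_c$ the number of sampled circuits, $Z$ the QEM normalization, $\gamma$ the noise level, and $w\le\|H\|_\infty$ half the width of the spectrum of $H$. Every entry of a measured parameter-shift gradient lies in $[-w,w]$, for every circuit and every number of shots. We use this fact as follows.

- **With QEM**, the estimate is an average of $N_c$ independent vectors in $[-Zw,Zw]^D$. Its variance is therefore at most $Z^2Dw^2/N_c$, which is no larger than the second term of the bound in [1]. We also prove the other assertions of [1, Theorems 5.1 and 5.2], with the same constants.
- **Without QEM**, the bias is $\gamma$ times a difference of two points of $[-w,w]^D$. Its squared norm is therefore at most $4Dw^2\gamma^2$, against $4D\|H\|_\infty^2\gamma$ in [1]. We recover [1, Theorems 3.1 and 4.1] with this improvement.

Table I lists the steps that are removed.

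| Claim | Argument in [1] | Argument here |
|---|---|---|
| QEM variance, upper bound | Orthogonal split; outcome indicators and Cauchy–Schwarz for one part; trace norms and Hölder for the other | Range of one sample |
| QEM variance, lower bound | Same split, expanded over coordinates and shifts; one term kept | One term of the definition of variance |
| Depolarizing constants | Imported formulas; polynomial comparison; differentiation | Products of $1+u$ and $1+2u$ |
| Bias without QEM | Hölder, trace distance and fidelity | Linearity and the same range bound |

*Table I: Comparison of the two proofs.*

### C. Related Works

The closest work is [1], which contains the only earlier proof of the theorem known to us. The model, the estimators and the constants come from there. So does the idea of obtaining lower bounds by keeping only the circuit with no inserted Pauli gates.

The other ingredients are also known. Temme, Bravyi and Gambetta [2] used the boundedness of a signed outcome to control the cost of estimating one expectation with one shot per circuit. Boundedness of parameter-shift gradients is used in [3, Eq. (E.14)] and, for differential privacy, in [4, Lemma 2]. The inverse of the depolarizing channel appears in [2] and [5, Theorem 2]. Our contribution is to apply boundedness to the entire multi-shot gradient of a sampled circuit, and to show that this replaces the decomposition in [1] with no loss.

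For the optimization step, [1] invokes a theorem of Ajalloeian and Stich [6, Theorem 6]. We include their short argument, so that no result is used without proof. Ding et al. [7] explain why the Polyak–Łojasiewicz (PL) condition should be imposed only locally for PQCs.

### D. Organization

Section II fixes the model. Sections III, IV and V treat shot noise, gate noise and QEM in turn, and Section VI gives examples. Proofs are in the appendices. The main result, Theorems 5.1 and 5.2, needs only Section III-A and Appendices B and D. Theorem numbers match those of the arXiv version of [1].

## II. Problem Formulation

This section recalls the setting of [1].

### A. Variational Quantum Eigensolver

The PQC acts on $n$ qubits. Its $d$th gate is $e^{-i\theta_dG_d/2}V_d$, where $G_d$ is a Pauli string and $V_d$ is a fixed unitary. Let $\mathcal U_d$ denote conjugation by this gate. The ideal output and the loss are

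$$\Psi(\theta)=\mathcal U_D\circ\cdots\circ\mathcal U_1(|0\rangle\langle0|),\qquad L(\theta)=\operatorname{Tr}(H\Psi(\theta)). \tag{1}$$

Write $L^*=\min_\theta L(\theta)$. Let $H=\sum_{y=1}^{N_h}h_y\Pi_y$ be the spectral decomposition, with distinct eigenvalues $h_y$, and put

$$w=\tfrac12\Big(\max_yh_y-\min_yh_y\Big)\le\|H\|_\infty .$$

### B. Stochastic Gradient Descent

SGD with learning rate $\eta>0$ uses a fresh gradient estimate $\hat g_t$ at each step:

$$\theta^{t+1}=\theta^t-\eta\hat g_t. \tag{2}$$

Its error is $\Delta_t=\mathbb E[L(\theta^t)]-L^*$. The variance of a random vector is

$$\operatorname{var}(X)=\mathbb E\|X-\mathbb EX\|^2=\mathbb E\|X\|^2-\|\mathbb EX\|^2=\min_a\mathbb E\|X-a\|^2. \tag{3}$$

Averaging $N$ independent copies divides the variance by $N$.

### C. Noisy Quantum Gates

Let $\mathcal P_s$, for $0\le s<4^n$, denote conjugation by the $s$th Pauli string, with $\mathcal P_0=\mathrm{id}$. Each gate is followed by the *Pauli channel*

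$$\mathcal E=(1-\epsilon)\,\mathrm{id}+\epsilon\,\mathcal N, \tag{4}$$

where $0\le\epsilon\le1$ and $\mathcal N$ is a convex combination of the $\mathcal P_s$ with $s\ne0$. The noise level of the circuit is $\gamma=1-(1-\epsilon)^D$.

The *depolarizing channel* is the special case

$$\mathcal E=\lambda\,\mathrm{id}+(1-\lambda)\mathcal D,\qquad \mathcal D(\rho)=4^{-n}\sum_s\mathcal P_s(\rho)=2^{-n}\operatorname{Tr}(\rho)I.$$

Two parameterizations of it occur in [1]. The one in [1, Section II-C] agrees with (4) and gives $\lambda=1-\epsilon/(1-4^{-n})$. The formulas in [1, Appendix E] instead correspond to $\lambda=1-\epsilon$. In both, $\lambda$ decreases with $\gamma$, equals $1$ at $\gamma=0$, and is at least $-1/(4^n-1)$. Our proof covers both.

### D. Feasible Quantum Gate Set

The device can also run $\mathcal E\circ\mathcal P_s\circ\mathcal U_d$. A string $\mathbf s=(s_1,\dots,s_D)$ thus specifies a circuit with output

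$$\rho_{\mathbf s}(\theta)=(\mathcal E\circ\mathcal P_{s_D}\circ\mathcal U_D)\circ\cdots\circ(\mathcal E\circ\mathcal P_{s_1}\circ\mathcal U_1)(|0\rangle\langle0|). \tag{5}$$

The unmitigated noisy output is $\rho^{\mathcal E}=\rho_{\mathbf 0}$.

## III. Impact of Shot Noise

We describe the gradient estimate for an arbitrary family of states $\rho=\{\rho(\theta)\}$, so that one definition serves all three schemes.

### A. Estimating the Gradient

Fix $\theta$, and let $e_d$ be the $d$th unit vector. For each $d$, measure $H$ on $m$ copies of $\rho(\theta+\frac\pi2e_d)$ and on $m$ copies of $\rho(\theta-\frac\pi2e_d)$, all independently. The *parameter-shift estimate* [8] is the vector $\hat g_m[\rho]$ whose $d$th entry is half the difference of the two sample means.

It is an average of $m$ independent copies of $\hat g_1[\rho]$, so its variance is proportional to $1/m$. Its mean $g[\rho]$ is linear in $\rho$:

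$$g[\rho]_d=\tfrac12\operatorname{Tr}\Big(H\big(\rho(\theta+\tfrac\pi2e_d)-\rho(\theta-\tfrac\pi2e_d)\big)\Big). \tag{6}$$

Since $e^{-i\theta_dG_d/2}=\cos(\theta_d/2)I-i\sin(\theta_d/2)G_d$, the loss is, as a function of $\theta_d$, a linear combination of $1$, $\cos\theta_d$ and $\sin\theta_d$. For each of these three functions the half-difference in (6) equals the derivative. Hence $g[\Psi]=\nabla L(\theta)$.

Both sample means lie between the extreme eigenvalues of $H$. Every entry of $\hat g_m[\rho]$ therefore lies in $[-w,w]$, and

$$\boxed{\ \|\hat g_m[\rho]\|^2\le Dw^2\quad\text{for every }\rho,\text{ every }m,\text{ and all measurement outcomes.}\ } \tag{7}$$

By convexity, the mean $g[\rho]$ obeys the same bound.

### B. Properties of the Gradient Estimate

Put $\nu(x)=x(1-x)$, and define

$$V[\rho]=\frac{N_hD\operatorname{Tr}(H^2)}{2N_m}\,\sup_{\theta,y}\nu\big(\operatorname{Tr}(\Pi_y\rho(\theta))\big), \tag{8}$$

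where $N_m$ is the number of shots allowed per shifted parameter vector. The constants of [1] are $V=V[\Psi]$ and $V^{\mathcal E}=V[\rho^{\mathcal E}]$.

**Lemma 3.1.** *For every family of states $\rho$, we have $\operatorname{var}(\hat g_{N_m}[\rho])\le V[\rho]$.*

*Proof:* See Appendix A. ∎

This lemma is needed only for the two schemes without QEM.

### C. Convergence of SGD

**Assumption 3.1.** *The iterates $\theta^0,\dots,\theta^T$ lie in a set $\Theta\subseteq\mathbb R^D$, and there are constants $0<\mu\le\mathcal L$ such that, for all $\theta,\theta'\in\Theta$,*

$$L(\theta')\le L(\theta)+\nabla L(\theta)^{\top}(\theta'-\theta)+\tfrac{\mathcal L}2\|\theta'-\theta\|^2, \tag{9}$$

$$\|\nabla L(\theta)\|^2\ge2\mu\,(L(\theta)-L^*). \tag{10}$$

These are the smoothness and PL conditions of [1], where $\Theta$ is left unspecified and is implicitly taken to contain the iterates. The choice $\Theta=\mathbb R^D$ is allowed, but then (10) at a maximizer forces $L$ to be constant [7, Remark 2]. We make no use of this degeneracy. Appendix B also gives a version for iterates that may leave $\Theta$.

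**Lemma 3.2** (after [6])**.** *Let Assumption 3.1 hold and let $\eta\le1/\mathcal L$. Suppose that, conditionally on the past, $\|\mathbb E\hat g_t-\nabla L(\theta^t)\|^2\le b$ and $\operatorname{var}(\hat g_t)\le v$. Then*

$$\Delta_T\le(1-\eta\mu)^T\Delta_0+\frac{b+\eta\mathcal Lv}{2\mu}. \tag{11}$$

*Moreover, let $\delta>b/\mu$ and $\eta\le\bar\eta:=\min\{1/\mathcal L,\ \delta\mu/(\mathcal Lv)\}$. Then $\Delta_T\le2\delta$ whenever $T\ge(\eta\mu)^{-1}\log_+(\Delta_0/\delta)$, where $\log_+=\max\{\log,0\}$. For $\eta=\bar\eta$, it suffices to take*

$$T=\left\lceil\frac{\mathcal L}{\mu}\max\Big\{1,\frac v{\delta\mu}\Big\}\log_+\frac{\Delta_0}\delta\right\rceil=\widetilde{\mathcal O}\Big(\log\frac1\delta+\frac v{\delta\mu}\Big)\frac{\mathcal L}\mu . \tag{12}$$

*Proof:* See Appendix B. ∎

Here $\widetilde{\mathcal O}$ hides logarithmic factors. As in [6], the iteration counts of [1] are understood with $\eta=\bar\eta$, since no count can hold uniformly as $\eta\to0$. Combining the two lemmas gives the first convergence result.

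**Theorem 3.1.** *Under Assumption 3.1 and for $\eta\le1/\mathcal L$, SGD with the estimate $\hat g_{N_m}[\Psi]$ satisfies the conclusions of Lemma 3.2 with $b=0$ and $v=V$.*

## IV. Impact of Gate Noise

We next run the same procedure on the noisy circuit.

### A. Estimating the Gradient

Without QEM, the estimate is $\hat g^{\mathcal E}=\hat g_{N_m}[\rho^{\mathcal E}]$. Its bias is $g[\rho^{\mathcal E}]-\nabla L(\theta)$.

### B. Properties of the Gradient Estimate

**Lemma 4.1.** *At every $\theta$, we have $\operatorname{var}(\hat g^{\mathcal E})\le V^{\mathcal E}$ and*

$$\|g[\rho^{\mathcal E}]-\nabla L(\theta)\|^2\le4Dw^2\gamma^2\le4D\|H\|_\infty^2\gamma=:B^{\mathcal E}. \tag{13}$$

*Proof:* See Appendix C. ∎

The bound in [1] is $B^{\mathcal E}$. The factor $\gamma$ is lost there in passing from trace distance to fidelity, a step that (7) makes unnecessary.

### C. Convergence of SGD

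Lemmas 3.2 and 4.1 give the following.

**Theorem 4.1.** *Under Assumption 3.1 and for $\eta\le1/\mathcal L$, SGD with the estimate $\hat g^{\mathcal E}$ satisfies the conclusions of Lemma 3.2 with $b=4Dw^2\gamma^2$ and $v=V^{\mathcal E}$. It also satisfies them with $b=B^{\mathcal E}$.*

The count in [1, Theorem 4.1] has $\log\frac1{\delta-B^{\mathcal E}/\mu}$ where (12) has $\log\frac1\delta$, so it follows as well. The error floor in (11) is now $2Dw^2\gamma^2/\mu$.

## V. Impact of Quantum Error Mitigation

This section contains the main result. As QEM requires, $\mathcal E$ is assumed to be invertible as a linear map.

### A. Quasi-Probabilistic Error Mitigation

The maps $\mathcal P_s$ are linearly independent and closed under composition. Since $\mathcal E^{-1}$ is a real polynomial in $\mathcal E$, it has a unique expansion $\mathcal E^{-1}=\sum_sq_s\mathcal P_s$ with real coefficients. Define

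$$q_{\mathbf s}=\prod_{d=1}^Dq_{s_d},\qquad Z=\sum_{\mathbf s}|q_{\mathbf s}|=\Big(\sum_s|q_s|\Big)^D,\qquad p_{\mathbf s}=\frac{|q_{\mathbf s}|}Z .$$

Substituting $\mathcal U_d=\sum_sq_s\,\mathcal E\circ\mathcal P_s\circ\mathcal U_d$ into (1) gives the representation of [2],

$$\Psi=\sum_{\mathbf s}q_{\mathbf s}\rho_{\mathbf s}. \tag{14}$$

Taking traces shows that $\sum_{\mathbf s}q_{\mathbf s}=1$, so $Z\ge1$.

### B. QEM-Based Gradient Estimator

Let $m=N_m/N_c$ be a positive integer. Draw a circuit $\mathbf S$ from the distribution $p$, use it for all $2D$ shifts, and form

$$X=Z\operatorname{sgn}(q_{\mathbf S})\,\hat g_m[\rho_{\mathbf S}]. \tag{15}$$

The estimate $\hat g^{\rm QEM}$ is the average of $N_c$ independent copies of $X$. This is the estimator of [1, Algorithm 2]. Like $\hat g^{\mathcal E}$, it uses $2DN_m$ shots.

### C. Properties of the Gradient Estimate

The constants of [1, Theorem 5.1 and Appendix E] are $c_1(\gamma)=Z^2p_{\mathbf 0}\ge0$, $c_2(\gamma)=Z^2\ge1$, and

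$$V^{\rm QEM}=\frac{N_hDZ^2\operatorname{Tr}(H^2)}{2N_m}\sup_{\theta,y}\sum_{\mathbf s}p_{\mathbf s}\,\nu\big(\operatorname{Tr}(\Pi_y\rho_{\mathbf s}(\theta))\big)+\frac{Z^2D\|H\|_\infty^2}{N_c}. \tag{16}$$

**Theorem 5.1.** *At every $\theta$, the estimate $\hat g^{\rm QEM}$ is unbiased, and the following hold.*

*(a) Its variance satisfies*

$$c_1(\gamma)\operatorname{var}(\hat g^{\mathcal E})\le\operatorname{var}(\hat g^{\rm QEM})\le\frac{Z^2Dw^2-\|\nabla L(\theta)\|^2}{N_c}\le V^{\rm QEM}. \tag{17}$$

*(b) The constant (16) satisfies*

$$V^{\rm QEM}\ge c_1(\gamma)V^{\mathcal E}+\frac{c_2(\gamma)D\|H\|_\infty^2}{N_c}.$$

*(c) For depolarizing noise, $c_1(\gamma)\ge1$ and $c_1(0)=c_2(0)=1$. Both $c_1$ and $c_2$ are non-decreasing in $\gamma$ on the range $\lambda>0$.*

*Proof:* See Appendix D. ∎

Part (a) shows that the first term of (16) is redundant. Shot noise is still accounted for, because (7) bounds the measured gradient and not only its mean.

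The condition $\lambda>0$ in (c) loses nothing. In the parameterization used by the proof in [1], it covers all $\gamma\in[0,1)$. In the other parameterization, monotonicity cannot extend further: both constants diverge as $\lambda\downarrow0$ and are finite for $\lambda<0$.

### D. Convergence of QEM-Based SGD

By Theorem 5.1, Lemma 3.2 applies with $b=0$. This proves the following.

**Theorem 5.2.** *Let $v=Z^2Dw^2/N_c$, or any larger number, such as $V^{\rm QEM}$. Under Assumption 3.1 and for $\eta\le1/\mathcal L$, SGD with the estimate $\hat g^{\rm QEM}$ satisfies*

$$\mathbb E[L(\theta^T)]-L^*\le(1-\eta\mu)^T\big(\mathbb E[L(\theta^0)]-L^*\big)+\frac{\eta\mathcal Lv}{2\mu}.$$

*For every $\delta>0$, the learning rate $\eta=\min\{1/\mathcal L,\delta\mu/(\mathcal Lv)\}$ gives error at most $2\delta$ after the number of iterations in (12).*

The choice $v=V^{\rm QEM}$ is [1, Theorem 5.2]. The smaller choice involves neither $N_h$ nor $\operatorname{Tr}(H^2)$.

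## VI. Examples

Take $n=D=1$, $G_1=\sigma_y$, $V_1=I$ and $H=\sigma_z$. Then $L(\theta)=\cos\theta$ and $w=1$. At $\theta=\pi/2$ the gradient is $-1$, and the two ideal shifted states are $|1\rangle$ and $|0\rangle$.

*The variance bound is attained.* Let $\mathcal N$ be conjugation by $\sigma_z$, with $\epsilon<1/2$. Then $\mathcal E^{-1}=((1-\epsilon)\,\mathrm{id}-\epsilon\mathcal N)/(1-2\epsilon)$. Neither the noise nor the inserted gates change the shifted states, so $X=-Z\operatorname{sgn}(q_{\mathbf S})$. Thus $\operatorname{var}(\hat g^{\rm QEM})=(Z^2-1)/N_c$, and the middle inequality in (17) is an equality for all $m$ and $N_c$.

*The deleted term can be exponentially large.* Add $n-1$ idle, noiseless qubits to this example. Our bound is unchanged. However, $\operatorname{Tr}(H^2)$ becomes $2^n$, and Theorem 5.1(b) gives $V^{\rm QEM}\ge c_1\,2^n/(4N_m)$, where $c_1=(1-\epsilon)/(1-2\epsilon)^2$.

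*The bias bound is attained.* Return to one qubit and let $\mathcal N$ be conjugation by $\sigma_x$. Then $g[\rho^{\mathcal E}]=-(1-2\epsilon)$ and $\gamma=\epsilon$, so the squared bias equals $4\gamma^2$.

## VII. Conclusions

The convergence guarantee of Jose and Simeone does not require separate analyses of measurement noise and circuit-sampling noise. The range of a measured parameter-shift gradient controls both the variance with QEM and the bias without it. Using this range directly shortens the proof and strengthens both bounds.

## Appendix A: Proof of Lemma 3.1

If $N_h=1$, the variance is zero, so assume $N_h\ge2$. Let $Y,Y'$ be the outcome indices of two independent measurements on a state of the family, and put $\pi_y=\Pr(Y=y)$. Then

$$\operatorname{var}(h_Y)=\tfrac12\mathbb E(h_Y-h_{Y'})^2\le\mathbb E\big[(h_Y^2+h_{Y'}^2)\,\mathbb 1\{Y\ne Y'\}\big]=2\sum_yh_y^2\,\nu(\pi_y).$$

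The right side is at most $N_h\operatorname{Tr}(H^2)\max_y\nu(\pi_y)$. The variance of $\hat g_{N_m}[\rho]$ is a sum of $2D$ such single-shot variances divided by $4N_m$, and so it is at most (8). ∎

## Appendix B: Proof of Lemma 3.2

Condition on the past, and write $g=\nabla L(\theta^t)$ and $\bar g=\mathbb E\hat g_t$. By (9), (3) and $\eta\mathcal L\le1$,

$$\begin{aligned}
\mathbb EL(\theta^{t+1})-L(\theta^t)&\le-\eta\,g^{\top}\bar g+\tfrac\eta2\|\bar g\|^2+\tfrac12\eta^2\mathcal Lv\\
&=-\tfrac\eta2\|g\|^2+\tfrac\eta2\|\bar g-g\|^2+\tfrac12\eta^2\mathcal Lv.
\end{aligned}$$

Applying (10) and the bias bound, and then averaging over the past, gives

$$\Delta_{t+1}\le(1-\eta\mu)\Delta_t+\tfrac\eta2(b+\eta\mathcal Lv). \tag{18}$$

Since $0\le1-\eta\mu<1$ and $\sum_{k\ge0}(1-\eta\mu)^k=1/(\eta\mu)$, iterating (18) proves (11).

Under the further hypotheses, the first term of (11) is at most $e^{-\eta\mu T}\Delta_0\le\delta$, and the second is at most $\delta/2+\delta/2$. Substituting $\eta=\bar\eta$ gives (12). ∎

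*Remark.* Suppose that the iterates may leave $\Theta$, but that (9) holds on all of $\mathbb R^D$. This is true for some $\mathcal L$, because $L$ is a trigonometric polynomial. Let $A_t$ be the event that $\theta^0,\dots,\theta^{t-1}\in\Theta$. The event $A_{t+1}\subseteq A_t$ is determined before $\hat g_t$ is drawn. Multiplying by its indicator before averaging over the past proves (18), and hence the lemma, with $\Delta_t$ replaced by $\mathbb E[(L(\theta^t)-L^*)\mathbb 1_{A_t}]$.

## Appendix C: Proof of Lemma 4.1

The variance bound is Lemma 3.1. For the bias, expand each of the $D$ noise channels in $\rho^{\mathcal E}$ using (4). The term with no error has weight $(1-\epsilon)^D=1-\gamma$. Thus $\rho^{\mathcal E}=(1-\gamma)\Psi+\gamma\tilde\rho$ for some family of states $\tilde\rho$, a decomposition that [1] takes from [9]. By linearity and (7),

$$\|g[\rho^{\mathcal E}]-g[\Psi]\|=\gamma\,\|g[\tilde\rho]-g[\Psi]\|\le2\gamma\sqrt D\,w.$$

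Squaring, and using $w\le\|H\|_\infty$ and $\gamma\le1$, gives (13). ∎

## Appendix D: Proof of Theorem 5.1

By (14) and linearity,

$$\mathbb EX=\sum_{\mathbf s}q_{\mathbf s}\,g[\rho_{\mathbf s}]=g[\Psi]=\nabla L(\theta).$$

Hence $\hat g^{\rm QEM}$ is unbiased. Its variance is $\operatorname{var}(X)/N_c$.

*(a)* By (7), $\|X\|^2\le Z^2Dw^2$ always. Therefore

$$\operatorname{var}(X)=\mathbb E\|X\|^2-\|\nabla L(\theta)\|^2\le Z^2Dw^2-\|\nabla L(\theta)\|^2 .$$

After division by $N_c$, the right side is at most the second term of (16). This proves the last two inequalities in (17).

For the first inequality, keep only the term $\mathbf s=\mathbf 0$ in the definition of the variance and use (3):

$$\operatorname{var}(X)=\sum_{\mathbf s}p_{\mathbf s}\,\mathbb E\big\|Z\operatorname{sgn}(q_{\mathbf s})\hat g_m[\rho_{\mathbf s}]-\nabla L(\theta)\big\|^2\ge p_{\mathbf 0}Z^2\operatorname{var}(\hat g_m[\rho^{\mathcal E}]).$$

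Since $N_m=N_cm$, the right side equals $c_1N_c\operatorname{var}(\hat g^{\mathcal E})$.

*(b)* Keep only the term $\mathbf s=\mathbf 0$ of the sum in (16), and compare with (8).

*(c)* Since $\mathcal D^2=\mathcal D$, the inverse of $\mathcal E=\mathcal D+\lambda(\mathrm{id}-\mathcal D)$ is

$$\mathcal E^{-1}=\mathcal D+\lambda^{-1}(\mathrm{id}-\mathcal D)=\mathrm{id}+(\lambda^{-1}-1)(\mathrm{id}-\mathcal D).$$

Put $u=(1-4^{-n})(\lambda^{-1}-1)$. Then $q_0=1+u$, while the other coefficients are equal to one another and sum to $-u$. Note also that $c_1=Z|q_0|^D$.

If $\lambda>0$, then $u\ge0$, and so

$$c_1=\big((1+u)(1+2u)\big)^D,\qquad c_2=(1+2u)^{2D}.$$

As $u$ vanishes at $\gamma=0$ and increases with $\gamma$, all the claims follow on this range. If $\lambda<0$, then $\lambda\ge-1/(4^n-1)$ gives $u\le-(4^n-1)\le-3$. Thus $|q_0|\ge2$, and again $c_1\ge1$. ∎
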